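# The First Peak of the Renewal Density and the Optimal Block Replacement Interval for Weibull and Related Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal cost in the block replacement model is a renewal density. This function may oscillate, and so the cost may have several local minima. In this paper we consider a class of lifetime distributions defined by explicit conditions on the failure rate. It contains all Weibull and gamma distributions with shape parameter greater than one, all truncated normal and inverse Gaussian distributions, and the lognormal distributions with coefficient of variation at most 5/4. For this class we prove that the renewal density either increases forever or increases up to a first peak which is its global maximum. We then show, for average and discounted costs, that the first local minimum of the cost is the unique optimal interval whenever a finite optimal interval exists. This yields an exact existence criterion and a quadratically convergent algorithm. An example shows that a log-concave lifetime density is not enough for these conclusions.

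**Key words:** Block replacement, renewal density, Weibull distribution, fractional programming, global optimality.

## 1. Introduction

The framework of Aven and Dekker [1] describes the classical single component replacement models by one cost/time ratio, and Barros, Dekker, Frenk and van Weeren [3] minimize this ratio by fractional programming. Their subproblems are easy if the marginal cost first decreases and then increases, as it does for age replacement, inspection and minimal repair under the usual assumptions. Block replacement is the classical model which escapes this analysis. Its marginal cost is the renewal density, which may oscillate forever even when the failure rate is increasing. For such a marginal cost, [3] has to fall back on generating all stationary points or on Lipschitz optimization over an interval known to contain an optimum.

One would much rather stop at the first local minimum. To our knowledge the question whether this is justified goes back to Hanscom and Cléroux [10], and it has not been answered for the Weibull distribution, whose renewal density has no closed form. The purpose of this paper is to answer it for all Weibull distributions with shape parameter greater than one and for several other standard families, some of which do not have an increasing failure rate. For these lifetimes, and for all cost parameters and discount rates, either the first local minimum is the unique global minimum or replacing only at failures is better than every finite interval.

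In Section 2 we introduce a class of lifetimes, called admissible, and determine the shape of their renewal densities. In Section 3 this is used to solve the parametric problem and then the block replacement model itself. Finally, in Section 4 we verify admissibility for the standard families and give a log-concave density for which the conclusions fail.

We close this introduction with the relation to earlier work. The model is treated in [2, 6] and its marginal cost analysis in [4]. The shape results for renewal densities known to us mainly concern decreasing failure rates and related conditions [5, 11, 14]. Under a decreasing failure rate preventive replacement never pays, while an increasing failure rate does not make the renewal function convex, as recalled recently in [8]. The case $t=0$ of identity (2) below is Lemma 1 of Yu [14], who traces its discrete form to Kaluza. Our conditions (i) and (ii) are local forms of sign regularity of order three, and the use of such conditions to limit sign changes is classical [12]. Both fail for Weibull shapes between one and two, for which we prove a third order inequality. Failure rates which eventually decrease are handled by comparing two ages with the same failure rate.

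## 2. The Shape of the Renewal Density

Let $F$ be a lifetime distribution with survival function $\bar F=1-F>0$, density $f$, failure rate $r=f/\bar F$ and finite mean $\mu$. We impose the following conditions.

- The function $r$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$.
- There is some $0<a\le\infty$ such that $r$ is three times continuously differentiable with $r'>0$ on $(0,a)$, and $r$ is nonincreasing on $[a,\infty)$.

Since $\mu$ is finite, $r$ and $f$ are positive on $(0,\infty)$. On the negative axis we put $\bar F=1$ and $r=0$. On $(0,a)$ we can write $r'=p(r)$, with $p$ positive and twice continuously differentiable. Let $W:=r'\bar F^2$.

DEFINITION 1. The distribution $F$ is called *admissible* if, in addition, one of the following holds.

(i) $W$ is log-concave on $(0,a)$;

(ii) $W$ is log-convex on $(0,a)$;

(iii) $-p'$ is positive, nonincreasing and log-convex.

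We have $p'(r)=r''/r'$ and $(\log W)''=(p''(r)-2)r'$. Hence (i) means $p''\le2$ and (ii) means $p''\ge2$. Throughout Sections 2 and 3 the distribution $F$ is admissible.

The renewal density $u$ is the continuous solution of $u=f+f*u$, and $M(x):=\int_0^xu(z)\,dz$ is the renewal function. Let $U$ be the measure with a unit mass at zero and density $u$ on $(0,\infty)$. For locally bounded $k$, the locally bounded solution of $v=k+f*v$ is $k*U$.

Since $f'$ is integrable near zero, $u$ is locally absolutely continuous, and $u'=f'+f(0)u+f'*u$ is continuous on $(0,\infty)$. We write $du$ for the measure with mass $u(0)=r(0)$ at zero and density $u'$ on $(0,\infty)$. For $s,t,y\ge0$ define

$$J_s(y):=\frac{\bar F(y-s)}{\bar F(y)}=\exp\int_0^s r(y-z)\,dz$$

and

$$q_t(y):=r(y)-\int_{[0,t]}J_s(y)\,du(s),\qquad k_t(y):=\bar F(y)q_t(y).$$

These functions involve $u$ only on $[0,t]$. The next lemma shows that they control $u$ after $t$.

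LEMMA 2. *For $0\le y\le t$ we have $k_t(y)=u(y)-u(t)$. For $x\ge0$,*

$$u(t+x)-u(t)=\int_{[0,x]}k_t(t+x-s)\,U(ds),\tag{1}$$

*and $\int_t^\infty k_t(y)\,dy=1-\mu u(t)$. Finally, for $y\ge t$ and $y>0$, with a right derivative at $y=t$,*

$$\bar F(y)q_t'(y)=u'(y)+\int_t^y\big(r(y)-r(y-s)\big)\bar F(y-s)u'(s)\,ds.\tag{2}$$

*Proof.* Integration by parts in the renewal equation gives $f(y)=\int_{[0,y]}\bar F(y-s)\,du(s)$. This proves the first statement, and for $y\ge t$ it yields

$$k_t(y)=\int_t^y\bar F(y-s)u'(s)\,ds.$$

Differentiating and using $\bar Fq_t'=k_t'+rk_t$ gives (2). Integrating by parts instead shows that $v(x):=u(t+x)-u(t)$ satisfies $v-f*v=k_t(t+\cdot)$, and (1) follows. By the renewal equation the last identity also reads

$$k_t(t+x)=\Big[f(t+x)+\int_0^tf(t+x-s)u(s)\,ds\Big]-u(t)\bar F(x).$$

The bracket is the density of the residual life at time $t$, and so it integrates to one. ∎

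On $(0,a)$ we now take the failure rate itself as the independent variable. Differentiation with respect to it is denoted by $\partial:=r'(y)^{-1}\,d/dy$.

LEMMA 3. *Let $0<s<y<a$. In case (i) we have $\partial^2J_s(y)\ge0$, with equality only if $p''=2$ on $[r(y-s),r(y)]$. In case (ii) we have $\partial^2J_s(y)\le0$, and in case (iii) we have $\partial^3J_s(y)>0$.*

*Consequently, if $0<t<a$, $u'>0$ on $(0,t)$ and $\partial^2q_t(y_0)<0$ for some $y_0\in(t,a)$, then $\partial^2q_t\le0$ on $[y_0,a)$.*

*Proof.* Put $\rho:=r(y)$, $\rho_s:=r(y-s)$ and $\xi:=\rho-\rho_s>0$. When no argument is shown, $p$ and its derivatives are evaluated at $\rho$. Let

$$\Delta:=p(\rho_s)-p+\xi p',\qquad \Lambda:=p'-p'(\rho_s).$$

From $\partial\rho_s=p(\rho_s)/p$ we obtain

$$p\,\partial J_s=\xi J_s,\qquad p\,\partial\xi=\xi p'-\Delta,\qquad p\,\partial\Delta=\xi pp''-p(\rho_s)\Lambda.$$

It follows that

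$$\frac{p^2\,\partial^2J_s}{J_s}=\xi^2-\Delta=\int_{\rho_s}^{\rho}(z-\rho_s)\big(2-p''(z)\big)\,dz,$$

which settles cases (i) and (ii). One more differentiation gives

$$\frac{p^3\,\partial^3J_s}{J_s}=\xi^3-3\xi\Delta+B,\qquad B:=2p'\Delta+p(\rho_s)\Lambda-\xi pp''.\tag{3}$$

Assume now (iii). Write $A:=-p'>0$, $-p'(\rho_s)=Ae^\theta$ with $\theta\ge0$, and $\Delta=A\xi\zeta$. Convexity of $-p'$ gives $\Lambda\ge\xi p''$. Since $p(\rho_s)=p+A\xi+\Delta$ and $\Lambda=A(e^\theta-1)$, this implies

$$\xi B\ge(A\xi)^2\big[(1+\zeta)(e^\theta-1)-2\zeta\big].\tag{4}$$

Moreover $\Delta=\int_{\rho_s}^\rho(-p'(z)-A)\,dz$. On this interval $-p'$ lies above $A$ and, by log-convexity, below the exponential function with the same end values. Hence

$$0\le\zeta\le\zeta_\theta:=\int_0^1(e^{\theta z}-1)\,dz=\sum_{n\ge1}\frac{\theta^n}{(n+1)!}.$$

Comparing coefficients we find

$$e^\theta-1-2\zeta_\theta=\sum_{n\ge2}\frac{n-1}{n+1}\,\frac{\theta^n}{n!}\ge\frac{\theta\zeta_\theta}{3},$$

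and so $e^\theta-1\ge2\zeta+\theta\zeta/3$. Also $\theta(1+\zeta_\theta)=e^\theta-1\ge2\zeta_\theta$, which gives $\theta\ge2\zeta/(1+\zeta)$. The bracket in (4) is therefore at least

$$2\zeta^2+\tfrac13\theta\zeta(1+\zeta)\ge\tfrac83\zeta^2.$$

Thus $\xi B\ge\frac83\Delta^2$, and $\xi$ times the expression $\xi^3-3\xi\Delta+B$ in (3) is at least

$$\xi^4-3\xi^2\Delta+\tfrac83\Delta^2=\big(\xi^2-\tfrac32\Delta\big)^2+\tfrac5{12}\Delta^2>0.$$

For the last statement, observe that $\partial^2q_t=-\int_0^t\partial^2J_s\,u'(s)\,ds$ on $(t,a)$. This function is nonpositive in case (i), nonnegative in case (ii) and strictly decreasing in case (iii). ∎

Lemma 3 only concerns ages below $a$, and the next result reduces higher ages to these. For $\delta\ge0$ let

$$L(y):=\frac1{\bar F(y)}\int_0^\infty e^{-\delta x}\bar F(y+x)\,dx.$$

LEMMA 4. *For every $y>a$ there is some $\hat y\in[0,a]$ such that $r(y)\le r(\hat y)$, $L(y)\ge L(\hat y)$ and $J_s(y)\ge J_s(\hat y)$ for all $s\ge0$.*

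*Proof.* If $r(y)<r(0)$ take $\hat y=0$, so that $J_s(\hat y)=1\le J_s(y)$. Otherwise take $\hat y\in[0,a]$ with $r(\hat y)=r(y)$. Since $r$ is nondecreasing up to $\hat y$ and at least $r(\hat y)$ on $[\hat y,y]$, we have $r(y-z)\ge r(\hat y-z)$ for all $z\ge0$. Again $J_s(y)\ge J_s(\hat y)$.

In both cases $r\ge r(y)$ on $[\hat y,y]$ and $r\le r(y)$ on $[y,\infty)$. The second inequality gives $L(y)\ge1/(r(y)+\delta)$. With

$$\omega:=e^{-\delta(y-\hat y)}\bar F(y)/\bar F(\hat y)\in(0,1),\tag{5}$$

the first gives $L(\hat y)\le(1-\omega)/(r(y)+\delta)+\omega L(y)\le L(y)$. ∎

We can now describe the renewal density. Let $\tau:=\inf\{y>0:u'(y)\le0\}$, with $\inf\emptyset=\infty$.

THEOREM 5. *Let $F$ be admissible. Then $\tau>0$, and $\tau<a$ if $a$ is finite. If $\tau=\infty$, which always holds in case (ii), then $u$ increases strictly to $1/\mu$. If $\tau<\infty$, then $u$ increases strictly on $[0,\tau]$, $u(\tau)>1/\mu$, and*

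$$u(y)<u(\tau)\quad\text{for every }y\ne\tau.$$

*Proof.* Put $R:=q_0=r-r(0)$ and $I(y):=\int_0^y|u'(s)|\,ds$. By (2) with $t=0$ we have $|u'-\bar Fr'|\le RI$ on $(0,a)$. Integration gives $I(y)\le R(y)+yR(y)I(y)$. Near zero we thus have $I\le2R$ and $u'\ge W-2R^2$.

In each of the three cases $W$ is monotone near zero. If it is nonincreasing, it is bounded away from zero there. If it is nondecreasing, then $R(y)\le yW(y)/\bar F(y)^2$. Either way $R^2=o(W)$, and so $\tau>0$.

If $a<\infty$, then $r'(a)=0$. Were $u'$ positive on $(0,a)$, then (2) with $t=0$ would give $u'(a)<0$, contradicting the continuity of $u'$. Hence $\tau<a$. If $\tau=\infty$, the limit of $u$ equals $1/\mu$ by the elementary renewal theorem.

Suppose now that $\tau<\infty$, so that $\tau<a$ and $u'(\tau)=0$. For large $n$ let $t_n<\tau$ maximize $u'$ on $[\tau-1/n,\tau]$. By (2),

$$\bar F(t_n)q_{t_n}'(t_n)=u'(t_n),\qquad \bar F(\tau)q_{t_n}'(\tau)\le r(\tau)(\tau-t_n)u'(t_n).$$

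Since $\bar Fr'$ is continuous and positive at $\tau$, we obtain $\partial q_{t_n}(\tau)<\partial q_{t_n}(t_n)$ for large $n$. Thus $\partial^2q_{t_n}$ is negative somewhere in $(t_n,\tau)$. This excludes case (ii), and by Lemma 3 it implies $\partial^2q_{t_n}\le0$ on $[\tau,a)$. Letting $n\to\infty$ gives $\partial^2q_\tau\le0$ on $(\tau,a)$.

This inequality is strict immediately to the right of $\tau$. In case (iii) this holds because $\partial^2q_\tau$ is strictly decreasing. In case (i), the negative value of $\partial^2q_{t_n}$ shows that $p''(r(y_1))<2$ for some $y_1\in(0,\tau)$. For $y$ slightly larger than $\tau$ we then have $\partial^2J_s(y)>0$ for all $s\in(y-y_1,\tau)$.

As $q_\tau(\tau)=q_\tau'(\tau)=0$, it follows that $q_\tau<0$ on $(\tau,a)$. By Lemma 2 also $q_\tau\le0$ on $[0,\tau]$. If $a$ is finite, then $q_\tau(a)\le0$ by continuity, and Lemma 4 gives $q_\tau(y)\le q_\tau(\hat y)\le0$ for $y>a$. Since $u\ge f>0$ on $(0,\infty)$, relation (1) yields $u(\tau+x)<u(\tau)$ for every $x>0$. Finally, $1-\mu u(\tau)=\int_\tau^\infty k_\tau(y)\,dy<0$. ∎

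Costs are integrals of $u$, and so we also need an integrated result.

LEMMA 6. *Let $0\le t<\tau$, $\delta\ge0$ and $K(y):=\int_t^ye^{-\delta z}k_t(z)\,dz$. Then $K$ is positive immediately to the right of $t$, and*

$$K(y)\ge\min\{0,K(\infty)\}\quad\text{for every }y\ge0.\tag{6}$$

*Proof.* If $t>0$, then $q_t(t)=0$ and $q_t'(t)>0$. By Lemma 3, on $[t,a)$ the function $q_t$ is first convex and then concave in $r$, where either part may be absent. Hence it first increases and then possibly decreases. The same is true for $q_0=r-r(0)$.

Consequently $K$ is positive just after $t$, and on $[t,a)$ it first increases and then possibly decreases. On $[0,t]$ we have $k_t\le0$ and so $K\ge0$. This proves (6) for $a=\infty$.

Let $a<\infty$ and define $\Theta(y):=e^{\delta y}(K(y)-K(\infty))/\bar F(y)$. Substituting the definition of $k_t$ and using $\int_0^\infty e^{-\delta x}f(y+x)\,dx=\bar F(y)(1-\delta L(y))$, we obtain

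$$\Theta(y)=-1+\delta L(y)+\int_{[0,t]}\Big(e^{-\delta s}L(y)+\int_0^se^{-\delta x}J_{s-x}(y)\,dx\Big)du(s).\tag{7}$$

We first verify (6) at $a$. If $q_t(a)\ge0$, then $q_t\ge0$ on $[t,a]$ and $K(a)\ge0$. Suppose therefore that $q_t(a)<0$. Since $r$ is maximal at $a$, we have $L'(a)=(r(a)+\delta)L(a)-1\ge0$ and $J_s'(a)\ge0$ for $s\le t$. By (7),

$$0\le\Theta'(a)=(r(a)+\delta)\Theta(a)+q_t(a).$$

Hence $\Theta(a)>0$, that is, $K(a)>K(\infty)$. Thus (6) holds at $a$, and by the shape of $K$ it holds on all of $[0,a]$.

For $y>a$, Lemma 4 and (7) give $\Theta(y)\ge\Theta(\hat y)$. With $\omega$ as in (5) this reads

$$K(y)\ge\omega K(\hat y)+(1-\omega)K(\infty),$$

which completes the proof. ∎

## 3. The Block Replacement Model

A component is replaced at every failure at unit cost, and preventively at the times $x,2x,\dots$ at cost $c>0$. A group of identical components leads to the same model after scaling $c$. For a discount rate $\delta\ge0$ put

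$$N(x):=c+\int_0^xe^{-\delta z}u(z)\,dz,\qquad D(x):=\int_0^xe^{-\delta z}\,dz,\qquad g(x):=\frac{N(x)}{D(x)}.$$

For $\delta=0$ the average cost is $g(x)$, and for $\delta>0$ the total discounted cost is $g(x)/\delta-c$. In both cases we have to solve

$$\inf\{g(x):0<x<\infty\}.\tag{$P$}$$

Replacing only at failures corresponds to the limit $g(\infty)$, which equals $1/\mu$ for $\delta=0$. Since $g$ is continuous and $g(0+)=\infty$, problem $(P)$ has an optimal solution exactly when $g(x)\le g(\infty)$ for some $x$ [3, Lemma 1].

### 3.1. Solving the Parametric Problem

As in [3, 7] we put $g_\lambda:=N-\lambda D$ and consider

$$\inf\{g_\lambda(x):0\le x<\infty\}.\tag{$P_\lambda$}$$

If $\lambda\ge\sup u$, then $g_\lambda$ is strictly decreasing by Theorem 5 and $(P_\lambda)$ has no optimal solution. For $\lambda<\sup u$ the same theorem shows that

$$x_\lambda:=\min\{x\ge0:u(x)\ge\lambda\}$$

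belongs to $[0,\tau)$.

THEOREM 7. *Let $F$ be admissible, $\delta\ge0$ and $\lambda<\sup u$. Then either $x_\lambda$ is the unique optimal solution of $(P_\lambda)$, or $(P_\lambda)$ has no optimal solution. For $\delta=0$ the first alternative holds if and only if $\lambda\le1/\mu$.*

*Proof.* Let $t:=x_\lambda$, so that $g_\lambda$ is strictly decreasing on $[0,t]$. If $\lambda\ge u(0)$, then $u(t)=\lambda$ and we put $k:=k_t$. If $\lambda<u(0)$, then $t=0$ and we put $k:=\bar F(r-\lambda)$. In both cases $u(t+\cdot)-\lambda=k(t+\cdot)*U$ and $\int_t^\infty k(y)\,dy=1-\lambda\mu$.

The function $K(y):=\int_t^ye^{-\delta z}k(z)\,dz$ has the properties stated in Lemma 6. In the second case this holds because $r-\lambda$ starts positive and changes sign at most once. By Fubini's theorem,

$$g_\lambda(t+x)-g_\lambda(t)=\int_{[0,x]}K(t+x-s)e^{-\delta s}\,U(ds).\tag{8}$$

If $K(\infty)\ge0$, then $K\ge0$. Since $K$ is positive just after $t$ and $u>0$ on $(0,\infty)$, the right side of (8) is positive for every $x>0$. Hence $t$ is the unique optimal solution.

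Suppose that $K(\infty)<0$. If $\delta>0$, the measure $e^{-\delta s}U(ds)$ has a finite mass $C$. By (6) the right side of (8) exceeds $K(\infty)C$ for every $x\ge0$, and by dominated convergence it tends to this value. So the infimum is not attained. If $\delta=0$, then $K(\infty)=1-\lambda\mu$ is negative exactly when $\lambda>1/\mu$. In that case $g_\lambda(x)\to-\infty$ by the elementary renewal theorem. ∎

### 3.2. Global Optimality of the First Minimum

Differentiation gives $g'(x)=e^{-\delta x}(\psi(x)-c)/D(x)^2$, where

$$\psi(x):=u(x)D(x)-\int_0^xe^{-\delta z}u(z)\,dz=\int_0^xD(z)u'(z)\,dz.$$

The function $\psi$ increases strictly from zero on $[0,\tau)$. Hence $\psi(x)=c$ has at most one solution $x_\star$ in $(0,\tau)$. If it exists, it is both the first stationary point and the first local minimum of $g$. The main result of this paper is now the following.

THEOREM 8. *Let $F$ be admissible, $c>0$ and $\delta\ge0$. If $x_\star$ exists and $g(x_\star)\le g(\infty)$, then $x_\star$ is the unique optimal solution of $(P)$. In every other case $g(x)>g(\infty)$ for all $x>0$.*

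*Proof.* Let $x$ be any optimal solution of $(P)$ and put $\lambda_\star:=g(x)$. Then $g_{\lambda_\star}\ge0=g_{\lambda_\star}(x)$, and so $x$ solves $(P_{\lambda_\star})$. Hence $\lambda_\star<\sup u$, and Theorem 7 gives $x=x_{\lambda_\star}<\tau$. Since $g'(x)=0$, the point $x_\star$ exists and equals $x$, and $g(x_\star)\le g(\infty)$. Both statements now follow, because $(P)$ has an optimal solution exactly when $g$ takes a value not exceeding $g(\infty)$. ∎

For average costs and finite variance, the classical sufficient condition for a finite optimal interval is $c<(1-\nu^2)/2$, with $\nu$ the coefficient of variation [6]. We can replace it by an exact condition. The same result identifies the best lower bound of slope $1/\mu$ for $M$, a bound of the type studied in [13].

COROLLARY 9. *Let $F$ be admissible and $\delta=0$. If $\tau<\infty$, let $\tau_1$ be the first point with $u(\tau_1)\ge1/\mu$ and put $c_\star:=\tau_1/\mu-M(\tau_1)$. Then*

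$$M(x)\ge x/\mu-c_\star\quad\text{for all }x\ge0,$$

*with equality only at $\tau_1$. Problem $(P)$ has an optimal solution if and only if $c\le c_\star$, and then $x_\star\le\tau_1$. If $\tau=\infty$, it has an optimal solution if and only if $c<\lim_{x\to\infty}(x/\mu-M(x))$.*

*Proof.* The inequality $g(x)\le1/\mu$ is equivalent to $c\le x/\mu-M(x)$. For $\tau<\infty$ apply Theorem 7 with $\lambda=1/\mu$, and observe that $\lambda_\star\le1/\mu$ implies $x_{\lambda_\star}\le\tau_1$. For $\tau=\infty$ the function $x/\mu-M(x)$ is strictly increasing. ∎

By Theorem 8 the search can be confined to $(0,\tau)$. If $\psi<c$ on this interval, preventive replacement does not pay. Otherwise Dinkelbach's method [7] takes the following form, in which every subproblem is a single monotone equation. Here $\epsilon>0$ is a given tolerance.

ALGORITHM 1.

**Step 1.** Choose $x_0\in(0,\tau)$ with $\psi(x_0)\ge c$ and set $j:=1$.

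**Step 2.** Set $\lambda_j:=g(x_{j-1})$ and solve $u(x_j)=\lambda_j$ for $x_j\in(0,x_{j-1}]$.

**Step 3.** If $g_{\lambda_j}(x_j)\ge-\epsilon c$, stop with the cheaper of $x_{j-1}$ and $\infty$. Otherwise increase $j$ by one and return to Step 2.

LEMMA 10. *Let $F$ be admissible and let $x_0$ be as in Step 1. Without the stopping rule, the iterates decrease to $x_\star$ and converge at least quadratically. With it, the algorithm terminates at a value of $g$ not exceeding $(1+\epsilon)\inf g$.*

*Proof.* For $x\in[x_\star,\tau)$ we have $u(x_\star)=g(x_\star)\le g(x)\le u(x)$. Hence $x_j$ is well defined and lies in $[x_\star,x_{j-1}]$. The limit of the iterates satisfies $u=g$ and so equals $x_\star$. Moreover,

$$u(x_j)-u(x_\star)=\frac1{D(x_{j-1})}\int_{x_\star}^{x_{j-1}}e^{-\delta z}\big(u(z)-u(x_\star)\big)\,dz=O\big((x_{j-1}-x_\star)^2\big).$$

Since $u'(x_\star)>0$, the convergence is quadratic.

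The algorithm stops because $g_{\lambda_j}(x_j)\to0$. As $x_j$ minimizes $g_{\lambda_j}$ on $[0,\tau)$, at termination we have

$$\big(\lambda_j-g(x_\star)\big)D(x_\star)=-g_{\lambda_j}(x_\star)\le\epsilon c\le\epsilon N(x_\star).$$

Thus $g(x_{j-1})\le(1+\epsilon)g(x_\star)$, while $\inf g=\min\{g(x_\star),g(\infty)\}$ by Theorem 8. ∎

## 4. Admissible Lifetime Distributions

Admissibility is preserved by a change of time scale. It is also preserved by adding a positive constant to $r$, which models additional purely random failures. When $r$ has no convenient expression, the following test on the density can be used. The first step of its proof is Glaser's argument [9].

LEMMA 11. *Let $f$ have a finite mean, be continuous on $[0,\infty)$, and be positive and infinitely differentiable on $(0,\infty)$. Put $\ell:=\log f$ and assume that $V:=f+\ell'\bar F$ tends to zero at infinity. Suppose that $\ell''<0$ on $(0,b)$ and $\ell''\ge0$ on $[b,\infty)$, where $b=\infty$ or $f(0)=0$. If $-\ell''f^2$ is log-concave on $(0,b)$, then $F$ is admissible and satisfies (i).*

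*Proof.* We have $V=\bar Fr'/r$, $V'=\ell''\bar F$ and $W=fV$. Thus $V$ decreases strictly on $(0,b)$ and is nonpositive on $[b,\infty)$. If $b=\infty$, then $V>0$ everywhere and we take $a=\infty$. Otherwise $r(0)=0$ forces $V$ to be positive somewhere, and we take for $a\le b$ its first zero. In both cases $r$ has the required shape and $V(a-)=0$.

On $(0,a)$ let $S:=(\log W)'$ and $\eta:=(\log(-\ell''f^2))'$. Then

$$VS=\ell'V+\ell''\bar F,\qquad (VS)'=(2\ell'\ell''+\ell''')\bar F=V'\eta.$$

Since $\eta$ is nonincreasing and $V'<0$, for $y<z<a$ we obtain

$$V(y)S(y)\le V(z)S(z)+\eta(y)\big(V(y)-V(z)\big).\tag{9}$$

The upper limit of $V(z)S(z)$ as $z\uparrow a$ is nonpositive. For finite $a$ this follows from $V(a)=0$, and for $a=\infty$ from the fact that $\ell'$ is eventually negative. Hence $S\le\eta$, and so $VS'=V'(\eta-S)\le0$. ∎

THEOREM 12. *The following distributions are admissible, and so Theorems 5, 7 and 8 hold for them.*

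*(a) Every Weibull distribution with shape $\beta>1$.*

*(b) Every gamma distribution with shape $\alpha>1$.*

*(c) Every normal distribution truncated to $(0,\infty)$.*

*(d) Every inverse Gaussian distribution.*

*(e) Every lognormal distribution whose logarithm has variance $\sigma^2\le16/17$. This includes all those with coefficient of variation at most $5/4$.*

*(f) Every Gompertz–Makeham distribution with increasing failure rate, and every log-logistic distribution with shape $\beta\ge2$.*

*Proof.* In each case we choose a convenient time scale. In (b)–(e) it is immediate that $V(\infty)=0$.

(a) Here $r(y)=\beta y^{\beta-1}$ and $a=\infty$. For $\beta\ge2$ both $r'$ and $\bar F$ are log-concave, and (i) holds. For $1<\beta<2$ we have $-r''/r'=(2-\beta)/y$. Hence

$$-p'(\rho)=(2-\beta)(\rho/\beta)^{-1/(\beta-1)},$$

and (iii) holds.

(b) The function $-\ell''f^2$ is proportional to $y^{2\alpha-4}e^{-2y}$, and so Lemma 11 applies for $\alpha\ge2$. For $1<\alpha<2$ we still have $a=\infty$, but $\eta$ is increasing and (9) is reversed. Since $VS\to0$ at infinity, we obtain $S\ge\eta$ and $S'\ge0$, which is (ii).

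(c) The function $\ell''$ is a negative constant, and Lemma 11 applies.

(d) We may take $f$ proportional to $y^{-3/2}\exp(-1/(2y)-\kappa y)$ with $\kappa>0$. Then $\ell''=-(2-3y)/(2y^3)$, $b=2/3$ and

$$\eta'(y)=\frac{6y-2}{y^3}-\frac9{(2-3y)^2}.$$

This is negative for $y\le1/3$. For $1/3<y<2/3$ it is negative because $(6y-2)(2-3y)^2\le8/27<9y^3$.

(e) Take the median equal to one. Then $\ell''=-(1-\sigma^2-\log y)/(\sigma y)^2$ and $b=e^{1-\sigma^2}$. For $y<b$ put $w:=1/(1-\sigma^2-\log y)>0$. A computation gives

$$wy^2\eta'(y)=w(2-w)(1+w)-2/\sigma^2.$$

With $w=1+z$ the product equals $(1-z^2)(2+z)$. This is at most $2$ for $-1<z\le0$, and at most $2+z-2z^2\le17/8$ for $z>0$. Hence $\eta'\le0$ if $\sigma^2\le16/17$. The squared coefficient of variation is $e^{\sigma^2}-1$, and $\log(41/16)<16/17$.

(f) For the Gompertz–Makeham distribution $\log r'$ is linear, and (i) holds. For $\bar F(y)=1/(1+y^\beta)$ we have $a=(\beta-1)^{1/\beta}$ and

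$$W(y)=\beta y^{\beta-2}(\beta-1-y^\beta)\bar F(y)^4.$$

Each factor is log-concave on $(0,a)$. ∎

Weibull and gamma distributions with shape at most one have a nonincreasing failure rate. For these $M$ is concave [5], so that $M(x)\ge x/\mu$ and preventive replacement never pays. The model is therefore solved for every member of these two families. Lognormal distributions with $\sigma^2>16/17$ are not covered by Theorem 12.

The last example shows that admissibility cannot be replaced by log-concavity of the density.

EXAMPLE 13. Let $f(y)=\kappa e^{-(y-0.2)}$ on $[0.2,1.2]$ and $f=0$ elsewhere, with $\kappa=1/(1-e^{-1})\approx1.582$. This density is log-concave, and $1/\mu\approx1.618$. Two failures take at least time $0.4$, and so $u=f$ and $M=F$ on $[0,0.4]$. The first peak of $u$ has height $\kappa<1/\mu$ and is therefore not its global maximum.

Now take $\delta=0$ and $c=0.3$. The function $g$ decreases on $(0,0.2]$ to $g(0.2)=1.5$. Since $u(0.2+)=\kappa>1.5$, this is a strict local minimum, and it is better than replacing only at failures. However,

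$$g(0.4)=\frac{0.3+\kappa(1-e^{-0.2})}{0.4}<1.47.$$

Hence $(P)$ has an optimal solution, and it is not the first local minimum.
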